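# Few Thresholds Suffice for Age Aware Content Fetching and Broadcast to Heterogeneous Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Sensing-as-a-Service system in which a provider fetches a sensor's content at a fixed cost and broadcasts it to $N$ heterogeneous users. Requests are independent Bernoulli variables, and the age costs are convex, increasing and zero at version age zero. Koley, Krishna, Singh and Mahendran describe the optimal policy by one age threshold for each set of requesting users, and their algorithm takes time exponential in $N$. We show that the number of thresholds needed for a given accuracy can be bounded independently of $N$. For every $k\ge3$, some policy with $k$ distinct thresholds costs at most $1+4/(k-2)$ times the optimum. For age costs of degree at most $d$, the worst-case relative loss is $\Theta(\min\{1/k,d/k^2\})$. We give a deterministic algorithm that finds a $(1+\epsilon)$-optimal policy whose number of thresholds is of the best possible worst-case order. It takes $O(N\epsilon^{-3}\log^2(1/\epsilon)+N\log(2L))$ operations, where $L$ is the ratio of the fetching cost to the optimal average cost. In contrast, finding an exactly optimal action is #P-hard, even for linear costs. We also show that the Whittle index based policy proposed for this system is not asymptotically optimal in general.

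## I. Introduction

In a *Sensing-as-a-Service* (S2aaS) system, users obtain measurements through a *sensor cloud service provider* (SCSP). The SCSP pays whenever it fetches a measurement, and it is penalized when a requesting user is left with stale content. Staleness is measured by the version age of information (VAoI), the number of sensor updates that the user has missed [2]. One broadcast refreshes every user, so the decision to fetch depends on all the current requests together.

Koley et al. [1] pose this problem as an average cost Markov decision process. For identical users, they prove that it is optimal to fetch once the time since the last fetch reaches a threshold determined by the number of requests. For heterogeneous users, their policy has a threshold for every nonempty set of requesting users. Each iteration of their algorithm then needs $O(2^N)$ computations. They therefore propose a Whittle index based heuristic, and leave its analysis open.

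We ask how many distinct thresholds a nearly optimal policy needs, and how quickly such a policy can be found. We answer the first question up to absolute constants, and give an algorithm for the second that is linear in the number of users.

### A. Related work

The closest work is [1], whose model we use. Liu et al. [3] treat a single Bernoulli request stream, where one threshold is optimal and its cost has a closed form. Abolhassani et al. [4] study fetching and version age costs under cache capacity constraints.

The price of using few decision levels has been studied in other settings. Wilson [5] and Blumrosen et al. [6] obtain losses of order $1/k^2$ for $k$ priority classes and $k$ bid levels, respectively. Perez-Salazar et al. [7] study the i.i.d. prophet inequality with $k$ thresholds. Those works motivate our question. Our problem differs in that it renews at every fetch, has no given horizon, and has costs that change with age.

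Halman et al. [8] give approximation schemes for finite horizon stochastic dynamic programs, with running times that grow polynomially with the horizon. Here the time between fetches can be exponential in the input size. Tail probabilities of weighted Bernoulli sums are #P-hard to compute [9], but admit approximation schemes [10], [11]. Our hardness proof rests on the same counting problem. Our algorithm needs only truncated means of these sums, which can be approximated in time linear in $N$.

We also use two classical tools: the parametric approach to ratio objectives [12], and elementary properties of increasing failure rate distributions [13].

### B. Our Contributions

Under the assumptions of Section II, we prove the following.

1. We determine the worst-case relative loss from using $k\ge3$ distinct thresholds. It is $\Theta(1/k)$ for general convex costs, and $\Theta(\min\{1/k,d/k^2\})$ for costs of degree at most $d$. The constants do not depend on any system parameter (Theorem 3).
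2. We compute a $(1+\epsilon)$-optimal policy with $O(\min\{1/\epsilon,\sqrt{d/\epsilon}\})$ thresholds in $O(N\epsilon^{-3}\log^2(1/\epsilon)+N\log(2L))$ operations (Theorem 4).
3. We show that exact optimization is #P-hard (Theorem 2).
4. We show that the Whittle index based policy of [1] is not asymptotically optimal in general and has no constant factor guarantee, even for identical users with linear costs (Proposition 1).

## II. System Model

Time is slotted. The SCSP serves $N$ users over a reliable broadcast channel.

*Content updates and requests:* In each slot the content is updated with probability $p\in(0,1]$, and user $i$ requests it with probability $q_i\in(0,1]$. All these events are independent. We write $\mathbf s\in\{0,1\}^N$ for the request pattern of a slot, and $\rho=\mathbb P(\mathbf s\ne\mathbf 0)$.

*Age dynamics:* The age $\tau\ge1$ is the number of slots since the last fetch. It starts at $1$. At age $\tau$, the VAoI $V_\tau$ is Binomial$(\tau,p)$ and is not observed.

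*Costs:* A fetch and broadcast costs $C_f>0$. In a slot without a fetch, each requesting user $i$ incurs the cost $C_{a_i}(V_\tau)$. The function $C_{a_i}$ is convex and increasing. A user holding the latest version incurs no cost, so $C_{a_i}(0)=0$. Define

$$c_i(\tau)=\mathbb E\,C_{a_i}(V_\tau),\qquad X_\tau(\mathbf s)=\sum_{i=1}^N s_ic_i(\tau).$$

The increment $c_i(\tau+1)-c_i(\tau)=p\,\mathbb E[C_{a_i}(V_\tau+1)-C_{a_i}(V_\tau)]$ is positive and non-decreasing in $\tau$, and $c_i(0)=0$. Hence

$$c_i(\tau)/\tau\ \text{ is positive and non-decreasing.}\tag{1}$$

For $d\ge1$, the costs have *degree at most $d$* if every $c_i(\tau)/\tau^d$ is non-increasing. The value $d=\infty$ imposes no condition. The definition covers all polynomials $C_{a_i}$ of degree at most $d$ with nonnegative coefficients. Indeed, $V_{\tau+1}/(\tau+1)$ is the average of its leave-one-out sample means, so $\mathbb E(V_\tau/\tau)^j$ is non-increasing for $j\ge1$ by Jensen's inequality.

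*Actions:* The SCSP observes $(\tau,\mathbf s)$. It either fetches, pays $C_f$ and moves to age $1$, or waits, pays $X_\tau(\mathbf s)$ and moves to age $\tau+1$. Let $J(\pi)$ be the limit superior of the expected time averaged cost of a policy $\pi$. Let $\theta^*$ be its infimum over all causal policies, and set $L=C_f/\theta^*$.

**Definition 1.** A *threshold policy* is a map $\sigma:\{0,1\}^N\to\{1,2,\dots\}\cup\{\infty\}$. It fetches in state $(\tau,\mathbf s)$ if and only if $\tau\ge\sigma(\mathbf s)$. It is a *$k$-threshold policy* if it takes at most $k$ distinct finite values. We write $\theta_k$ for the infimum of $J$ over $k$-threshold policies.

Throughout, the constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

## III. Optimal Policy

We first write the Bellman equations in a one-dimensional form. For real $y$, let $\phi_\tau(y)=\mathbb E\min\{X_\tau,y\}$, which is non-decreasing in $\tau$ and $y$. For $\theta\ge0$, consider the recursion

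$$u_\theta(\tau)=\theta+\mathbb E\,(u_\theta(\tau+1)-X_\tau)^+,\tag{2}$$

or equivalently

$$u_\theta(\tau)-u_\theta(\tau+1)+\phi_\tau(u_\theta(\tau+1))=\theta.\tag{3}$$

Choose $D$ with $\min_ic_i(D)\ge\theta/\rho$. The constant $\theta/\rho$ solves (2) for $\tau\ge D$. We define $u_\theta(\tau)=\theta/\rho$ for those ages and use (2) for the others. The result does not depend on $D$.

**Lemma 1.** *We have $u_\theta(\tau)\ge\theta/\rho$ and $0\le u_\theta(\tau)-u_\theta(\tau+1)\le\theta$. As a function of $\theta$, $u_\theta(\tau)$ is continuous, convex, non-decreasing and zero at zero. In particular, $u_\theta(1)/\theta$ is non-decreasing.*

*Proof:* Monotonicity in $\tau$ follows by backward induction in (2), since $X_\tau\le X_{\tau+1}$. It implies $u_\theta\ge\theta/\rho$. The bound on the decrements follows from (3). The properties in $\theta$ also follow by backward induction, with a common $D$ on any bounded range of $\theta$. ∎

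For $\theta>0$, define the threshold policy

$$\sigma_\theta(\mathbf s)=\min\{\tau:X_\tau(\mathbf s)\ge u_\theta(\tau+1)\},$$

where $\min\emptyset=\infty$. By Lemma 1, it fetches exactly when $X_\tau(\mathbf s)\ge u_\theta(\tau+1)$.

The next theorem is the heterogeneous form of [1, Theorems 1 and 2]. The sequence $u$ corresponds to $C_f-\bar g$ there.

**Theorem 1.** *The optimal cost $\theta^*$ is the unique solution of $u_\theta(1)=C_f$, and $\bar\tau:=\sigma_{\theta^*}$ is an optimal policy.*

*Proof:* By Lemma 1, there is a unique solution $\theta>0$. Write $u=u_\theta$. In state $(\tau,\mathbf s)$, consider the slot's cost plus $u(\tau)$ minus the value of $u$ at the next age. This equals $u(\tau)$ for a fetch, and $X_\tau+u(\tau)-u(\tau+1)$ otherwise. It is therefore at least

$$u(\tau)-u(\tau+1)+\min\{X_\tau,u(\tau+1)\},$$

with equality under $\sigma_\theta$. The current requests are independent of the current age, so by (3) this expression has mean $\theta$. Sum over slots. The terms in $u$ telescope and $u$ is bounded, so $J(\pi)\ge\theta=J(\sigma_\theta)$ for every $\pi$. ∎

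From now on $u=u_{\theta^*}$. Note that $u\ge\theta^*$, and hence $L\ge1$.

### A. Cost of a threshold policy

For a threshold policy $\sigma$, let $H(\tau)=\mathbb P(\sigma(\mathbf s)\le\tau)$. If $H\equiv0$, then $J(\sigma)=\infty$, and we exclude this case. Define

$$S(\tau)=\prod_{x<\tau}(1-H(x)),\qquad M(\tau)=\sum_{t\ge0}\ \prod_{x=\tau}^{\tau+t-1}(1-H(x)).$$

A *cycle* runs from age $1$ to the next fetch, and reaches age $\tau$ with probability $S(\tau)$. Its mean length and mean age cost are

$$\mu=M(1)=\sum_\tau S(\tau),\qquad A=\sum_\tau S(\tau)\,\mathbb E[X_\tau\mathbf 1\{\sigma>\tau\}].$$

We have $\sum_\tau S(\tau)H(\tau)=1$, and the renewal reward theorem gives $J(\sigma)=(C_f+A)/\mu$.

We record three elementary facts. First, $M$ is non-increasing because $H$ is non-decreasing. Also $M(\tau)=1+(1-H(\tau))M(\tau+1)$. Thus

$$M(\tau)\le\mu,\qquad 0\le M(\tau)-M(\tau+1)\le1,\qquad H(\tau)M(\tau+1)\le1.\tag{4}$$

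Second, Markov's inequality gives $S(\lfloor2\mu\rfloor+1)\le1/2$. So any $\lfloor2\mu\rfloor$ consecutive factors $1-H(x)$ have product at most $1/2$, and

$$\prod_{x=\tau}^{\tau+t-1}(1-H(x))\le2^{1-t/(2\mu)}.\tag{5}$$

Third, suppose a bounded sequence $z$ satisfies $z(x)\le\alpha+\delta H(x)+(1-H(x))z(x+1)$ for all $x\ge\tau$. Iterating gives

$$z(\tau)\le\alpha M(\tau)+\delta.\tag{6}$$

Say that $\sigma$ *errs* in a state if its action differs from that of $\sigma_\theta$. Define

$$r_\theta(\tau)=\mathbb E\big[\,|X_\tau-u_\theta(\tau+1)|\,\mathbf 1\{\sigma\text{ errs in }(\tau,\mathbf s)\}\big],\qquad R_\theta=\sum_\tau S(\tau)r_\theta(\tau).$$

When no subscript is shown, errors are measured against $\theta=\theta^*$. Equation (2) can now be written as

$$u_\theta(\tau)=\theta+r_\theta(\tau)+\mathbb E[(u_\theta(\tau+1)-X_\tau)\mathbf 1\{\sigma>\tau\}].\tag{7}$$

**Lemma 2.** *Let $\theta>0$.*

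1. *$u_\theta(1)+A=\theta\mu+R_\theta$. In particular, $J(\sigma)=\theta^*+R/\mu$.*
2. *$u_{2\theta}(1)\le6u_\theta(1)$.*
3. *If $R_\theta\le u_\theta(1)$, then $\theta\mu\le6u_\theta(1)$.*

*Proof:* See Appendix A. ∎

### B. Hardness of exact computation

The recursion (2) is one-dimensional, but each expectation involves $2^N$ patterns. The following theorem shows that this difficulty is inherent.

**Theorem 2.** *Consider linear age costs with $p=1$ and $q_i\in\{1/2,1\}$. Deciding whether $\bar\tau$ fetches in a given state is #P-hard under polynomial time Turing reductions, even for states in which all optimal threshold policies agree. Unless $\mathrm{FP}=\#\mathrm P$, the cost $\theta^*$ cannot be computed to relative error $\epsilon$ in time polynomial in the input size and $\log(1/\epsilon)$.*

*Proof:* See Appendix B. ∎

## IV. Policies with Few Thresholds

We obtain policies with few thresholds by rounding down. Partition the ages into finitely many intervals, called *windows*. Let $b(\tau)$ be the last age in the window containing $\tau$, with $b(\tau)=\infty$ in the last window. The *rounding* $\tilde\sigma$ of a threshold policy $\sigma$ replaces each finite threshold by the first age of its window. Quantities belonging to $\tilde\sigma$ carry a tilde.

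We have $\tilde H(\tau)=H(b(\tau))\ge H(\tau)$, where $H(\infty)=\max_\tau H(\tau)$. Hence $\tilde S\le S$ and $\tilde A\le A$. Define

$$W(\tau)=\tilde S(\tau)\,(\tilde H(\tau)-H(\tau))\,M(\tau+1).$$

The recursion for $M$ gives $\tilde S(\tau)M(\tau)=\tilde S(\tau)+W(\tau)+\tilde S(\tau+1)M(\tau+1)$. Summing over $\tau$, and using $\tilde A\le A$ for the second statement, we obtain

$$\mu-\tilde\mu=\sum_\tau W(\tau),\qquad J(\tilde\sigma)\le J(\sigma)\,\mu/\tilde\mu.\tag{8}$$

Windows adapted to $H$ give an explicit bound.

**Lemma 3.** *For $k\ge3$, $\ \theta_k\le\frac{k+2}{k-2}\,\theta^*$.*

*Proof:* Take $\sigma=\bar\tau$, and write $y=\mu H(\tau)$ and $\tilde y=\mu\tilde H(\tau)$. Let the windows be the maximal intervals on which $\lfloor ky/(1+y)\rfloor$ is constant. There are at most $k$ of them, and $\tilde y-y\le(1+y)(1+\tilde y)/k$. By (4), $(1+y)M(\tau+1)\le2\mu$. Therefore

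$$W(\tau)\le\tfrac2k\,\tilde S(\tau)\,(1+\mu\tilde H(\tau)).$$

Summing gives $\mu-\tilde\mu\le\frac2k(\tilde\mu+\mu)$. The claim follows from (8). ∎

Next we use windows that depend on the system only through a time scale $\ell>0$. For an integer $n\ge2$, the partition $\mathcal G(n,\ell)$ is defined as follows.

- For each integer $i$ with $n^{-2}\le2^i\le96\log_2n$, cut the *band* $(2^i\ell,2^{i+1}\ell]$ into $n_i=\lceil n2^{-\lfloor|i|/3\rfloor}\rceil$ equal half-open pieces. The ages in each piece form a window.
- The ages below all bands form one window, and those above all bands form the last window.

Empty windows are discarded. There are $O(n)$ windows in total.

The next lemma gives a second order bound for this partition. It also tolerates errors in $u$, which the algorithm will need.

**Lemma 4.** *There is an absolute constant $n_0$ with the following property. Let $n\ge n_0$, $L/4\le\ell\le4L$ and $0\le\delta\le C_f/2$. Let $\hat u$ be non-increasing with $u-\delta\le\hat u\le u$, and let $\tilde\sigma$ be the rounding on $\mathcal G(n,\ell)$ of*

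$$\sigma(\mathbf s)=\min\{\tau:X_\tau(\mathbf s)\ge\hat u(\tau+1)\}.$$

*If the costs have degree at most $d\in[1,\infty]$, then*

$$\frac{J(\tilde\sigma)}{\theta^*}-1=O\Big(\min\Big\{\frac1n,\frac d{n^2}\Big\}+\frac\delta{C_f}\Big).$$

*Proof:* See Appendix C. ∎

The matching lower bound applies to every $k$-threshold policy, whether or not it arises by rounding.

**Lemma 5.** *For every integer $k\ge1$ and real $d\in[1,k]$, there is a system with $4k$ users and costs $c_i(\tau)=w_i\tau^d$ for which $\theta_k/\theta^*-1\ge d/(10240k^2)$.*

*Proof:* See Appendix D. ∎

We can now state the main result.

**Theorem 3.** *Let $\Gamma(k,d)$ be the supremum of $\theta_k/\theta^*-1$ over all systems of Section II, with any number of users, whose costs have degree at most $d$. For all integers $k\ge3$ and all $d\in[1,\infty]$,*

$$\Gamma(k,d)=\Theta\Big(\min\Big\{\frac1k,\frac d{k^2}\Big\}\Big)\qquad\text{and}\qquad\Gamma(k,d)\le\frac4{k-2}.$$

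*Proof:* The explicit bound is Lemma 3. It also gives the upper bound in the first statement when $k$ is below any fixed constant. For larger $k$, apply Lemma 4 with $\hat u=u$, $\delta=0$, $\ell=L$ and $n=\lfloor k/C\rfloor$, where $Cn$ bounds the number of windows of $\mathcal G(n,\ell)$. The lower bound is Lemma 5 with exponent $\min\{d,k\}$. ∎

**Remark 1.** The upper bounds never use independence between users. They hold for any distribution of request patterns that is i.i.d. over slots and has $\rho>0$. Lemma 3 needs only that the $c_i$ are nonnegative, non-decreasing and unbounded.

### A. Computation of the thresholds

By Lemma 4, it suffices to find $L$ within a constant factor and $u$ within a small multiple of $C_f$. Arithmetic, comparison, rounding and evaluation of some $c_i(\tau)$ each count as one operation. The next lemma provides two subroutines.

**Lemma 6.**

1. *Let $\psi(t)=\sum_iq_i\min\{c_i(t),C_f\}$, and let $\ell$ be the least of $1,2,4,\dots$ with $\ell\psi(\ell)\ge C_f$. Then $L/4\le\ell\le4L$.*
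2. *If $y\ge0$ and $1/\eta$ is a positive integer, a number in $[(1-\eta)\phi_\tau(y),\phi_\tau(y)]$ can be computed deterministically in $O(N\eta^{-2})$ operations.*

*Proof:* See Appendix E. ∎

Algorithm 1 uses absolute constants $\kappa_1,\kappa_2,\kappa_3\ge1$, which are fixed in Appendix F.

---

**Algorithm 1.** Computation of a nearly optimal policy

**Require:** $\epsilon\in(0,1/2]$ and a degree bound $d\in[1,\infty]$.

1. Set $n=\lceil\kappa_3\min\{1/\epsilon,\sqrt{d/\epsilon}\}\rceil$. Let $\eta$ be the largest power of $1/2$ not exceeding $\epsilon/\kappa_3$.
2. Find $\ell$ as in Lemma 6. Build $\mathcal G(n,\ell)$, and let $\Lambda$ be the first age of its last window.
3. Set $\Delta=\lceil\eta\ell\rceil$ and $t_j=1+j\Delta$. Let $m$ be least with $t_m\ge\Lambda+\kappa_1\ell\log_2(1/\eta)$.
4. Set $\theta_-=C_f/(4\ell)$ and $\theta_+=4C_f/\ell$.
5. Repeat $\log_2(1/\eta)$ times: run Sweep$(\theta)$ at $\theta=(\theta_-+\theta_+)/2$, then set $\theta_+=\theta$ if $v_\theta(1)\ge C_f$ and $\theta_-=\theta$ otherwise.
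6. Run Sweep$(\theta_+)$. For each finite window, with last age $b$, store
$$\lambda_b=\max\{v_{\theta_+}(b+1)-\kappa_2\eta C_f,\ C_f/(4\ell)\}.$$

**Output:** In a finite window with last age $b$, fetch if and only if $\sum_is_ic_i(b)\ge\lambda_b$. In the last window, fetch if and only if $\mathbf s\ne\mathbf 0$.

**Sweep$(\theta)$:** Set $v_\theta(\tau)=0$ for $\tau\ge t_m$. For $j=m-1,\dots,0$, estimate $\phi_{t_j}(v_\theta(t_{j+1}))$ by Lemma 6, and round the estimate down to a multiple $\varphi_j$ of $\eta\theta$. Set
$$v_\theta(\tau)=v_\theta(t_{j+1})+(t_{j+1}-\tau)(\theta-\varphi_j)^+\quad\text{for }t_j\le\tau<t_{j+1}.$$
Only the values at the points $t_j$ are stored.

---

*Description of Algorithm 1:* A sweep solves (3) backwards, $\Delta$ ages at a time. Step 5 uses bisection to meet the condition $u_\theta(1)=C_f$ approximately. Step 6 lowers the estimate so that it lies below $u$, as Lemma 4 requires. Running the output policy takes one sum over the requesting users in each slot.

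**Theorem 4.** *Suppose the costs have degree at most $d\in[1,\infty]$, and let $\epsilon\in(0,1/2]$. Algorithm 1 returns a threshold policy with $O(\min\{1/\epsilon,\sqrt{d/\epsilon}\})$ distinct thresholds and cost at most $(1+\epsilon)\theta^*$. It uses*

$$O\big(N\epsilon^{-3}\log^2(1/\epsilon)+N\log(2L)\big)$$

*operations.*

*Proof:* See Appendix F. ∎

**Remark 2.** By Lemma 5, this number of thresholds is optimal in the worst case, up to a constant factor. Suppose also that the data are rational and that $c_i(\tau)$ is computable in time polynomial in the input size and $\log\tau$. All values of $v_\theta$ are integer multiples of $\eta\theta$, and $\ell\le2\max\{1,C_f/\psi(1)\}$. All numbers then have polynomial length, so Algorithm 1 is a fully polynomial time approximation scheme.

## V. Whittle Index-Based Policy

Consider identical users with $q_i=q\in(0,1)$ and $c_i(\tau)=\tau$. Let $C_f=NC_1$, which is the scaling of [1, Remark 3]. The policy $\pi_{WI}$ of [1] fetches if and only if $g(\tau)\sum_is_i>C_f$. Here $g(\tau)$ is the charge $\lambda$ at which the single user cost

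$$\frac{\lambda+qt(t-1)/2}{t-1+1/q}$$

is the same for the thresholds $t=\tau$ and $t=\tau+1$ [1, Lemmas 3 and 4]. This gives $g(\tau)=\tau+q\tau(\tau-1)/2$.

**Proposition 1.** *Let $\gamma(t)=C_1/t+q(t-1)/2$ for integers $t\ge1$. If $qg(P-1)<C_1<qg(P)$ for an integer $P\ge1$, then*

$$\liminf_{N\to\infty}\frac{J(\pi_{WI})}{\theta^*}\ge\frac{\gamma(P)}{\min_t\gamma(t)}.$$

*As $C_1\to\infty$ through such values, the right side tends to $(1+q)/(2\sqrt q)$. This limit exceeds $1$ and is unbounded as $q\to0$.*

*Proof:* Fetching every $t$ slots costs $N\gamma(t)$, so $\theta^*\le N\min_t\gamma(t)$. The policy $\pi_{WI}$ is a threshold policy. By the law of large numbers, $H(P-1)\to0$ and $H(P)\to1$. Hence $\mu\to P$ and $\liminf A/N\ge qP(P-1)/2$, which proves the inequality. As $C_1\to\infty$, we have $P\sim\sqrt{2C_1}/q$. Thus $\gamma(P)\sim(1+q)\sqrt{C_1/2}$, while $\min_t\gamma(t)\sim\sqrt{2qC_1}$. ∎

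**Remark 3.** The simulation in [1] that suggests asymptotic optimality has $q=0.12$ and, after normalizing the age cost, $C_1=1/7$. For these values $P=2$ happens to minimize $\gamma$. For the same $q$ and large $C_1$, the bound in Proposition 1 exceeds $1.6$.

## VI. Conclusion

We showed that $k\ge3$ thresholds lose a fraction $\Theta(\min\{1/k,d/k^2\})$ of the optimal cost in the worst case over heterogeneous systems with costs of degree at most $d$. We gave an approximation scheme that attains this order and is linear in the number of users, and showed that exact optimization is #P-hard.

The constants in Lemma 4 and Algorithm 1 are large and have not been optimized. The sharp constant in Theorem 3 remains open, as does the extension to unreliable broadcasts, where users have different ages.

## Appendix A. Proof of Lemma 2

*Proof of Part 1):* Multiplying (7) by $S(\tau)$ gives

$$S(\tau)u_\theta(\tau)-S(\tau+1)u_\theta(\tau+1)+S(\tau)\mathbb E[X_\tau\mathbf 1\{\sigma>\tau\}]=S(\tau)(\theta+r_\theta(\tau)).$$

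Sum over $\tau$, using that $u_\theta$ is bounded and $S(\tau)\to0$. The identity remains valid if $A$ and $R_\theta$ are infinite.

*Proof of Part 2):* Define $w(1)=4u_\theta(1)+2\theta$ and, for $\tau\ge1$,

$$w(2\tau)=4u_\theta(\tau),\qquad w(2\tau+1)=2u_\theta(\tau)+2u_\theta(\tau+1).$$

Let $t\in\{2\tau,2\tau+1\}$. Then $w(t)-w(t+1)=2(u_\theta(\tau)-u_\theta(\tau+1))$ and $w(t+1)\ge2u_\theta(\tau+1)$. By (1), $X_t\ge2X_\tau$. So (3) gives

$$w(t)-w(t+1)+\phi_t(w(t+1))\ge2\theta.$$

This also holds for $t=1$. Hence, for all $t$,

$$w(t)\ge2\theta+\mathbb E(w(t+1)-X_t)^+\ge2\theta+\mathbb E[(w(t+1)-X_t)\mathbf 1\{\sigma_{2\theta}>t\}].$$

Subtract this from (7) with parameter $2\theta$ and policy $\sigma_{2\theta}$, for which $r_{2\theta}=0$. The sequence $z=u_{2\theta}-w$ satisfies $z(t)\le(1-H(t))z(t+1)$. By (6), $u_{2\theta}(1)\le w(1)\le6u_\theta(1)$.

*Proof of Part 3):* Part 1 with parameter $\theta$ gives $A\le\theta\mu$. With parameter $2\theta$, it gives $2\theta\mu\le u_{2\theta}(1)+A$. Thus $\theta\mu\le u_{2\theta}(1)$, and Part 2 applies. ∎

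## Appendix B. Proof of Theorem 2

We reduce from #Knapsack, which is #P-hard (see, e.g., [10]). Given positive integers $w_1,\dots,w_n,B$, it asks for the number of subsets of total weight at most $B$.

Let $Y=\sum_{i\le n}s_iw_i$ for independent fair bits $s_i$, and let $F(z)=\mathbb E(z-Y)^+$. The required number is $2^n(F(B+1)-F(B))$. For an integer $z\ge1$, the value $F(z)$ is a multiple of $2^{-n}$ in $[0,z]$. Binary search therefore finds it with polynomially many tests of the form $F(z)\ge y$, where $y\in(0,z)$ is an odd multiple of $2^{-n-1}$.

For one such test, take $n+2$ users with $c_i(\tau)=w_i\tau$, where $w_{n+1}=z$ and $w_{n+2}=2z$. Let $q_{n+2}=1$, let all other $q_i$ equal $1/2$, and set $C_f=3z+y/2$.

Here $\rho=1$, and $X_\tau\ge4z$ almost surely for $\tau\ge2$. So, for $\theta\le4z$, (2) gives

$$u_\theta(\tau)=\theta\quad(\tau\ge2),\qquad u_\theta(1)=\theta+\mathbb E(\theta-X_1)^+.$$

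In particular, $u_{3z}(1)=3z+F(z)/2$. Also $\theta^*\le C_f<4z$, so $u(2)=\theta^*$.

Let $\mathbf s^\circ$ be the pattern in which exactly users $n+1$ and $n+2$ request. Then $X_1(\mathbf s^\circ)=3z$, and

$$\bar\tau(\mathbf s^\circ)=1\iff\theta^*\le3z\iff C_f\le u_{3z}(1)\iff F(z)\ge y.$$

This proves hardness.

On $[0,4z]$, the map $\theta\mapsto u_\theta(1)$ is $2$-Lipschitz. Hence $|\theta^*-3z|\ge|y-F(z)|/4\ge2^{-n-3}$. A threshold policy that errs in $(1,\mathbf s^\circ)$ therefore has $R>0$, and is suboptimal by Lemma 2. Finally, an estimate of $\theta^*$ with relative error $2^{-n-6}/z$ also decides the test. ∎

## Appendix C. Proof of Lemma 4

Since $\hat u\le u$, we have $\tilde\sigma\le\sigma\le\bar\tau$. Both $\sigma$ and $\tilde\sigma$ therefore err only by fetching. When $\sigma$ errs, $0<u(\tau+1)-X_\tau\le\delta$. Thus

$$r(\tau)\le\delta H(\tau),\qquad R\le\delta.\tag{9}$$

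Parts 1 and 3 of Lemma 2 give $L/2\le\mu\le6L$. Hence $\ell/8\le\mu\le24\ell$, and (5) gives

$$S(\tau)\le4\cdot2^{-\tau/(48\ell)}.\tag{10}$$

*Step 1: The effect of rounding on an interval.* Let $I$ be a finite interval of ages starting at $a$. Suppose that $b(\tau)\le\tau+\Delta$ on $I$, for an integer $\Delta\ge0$. We claim that

$$\sum_{\tau\in I}W(\tau)\le S(a)\Delta.\tag{11}$$

Let $\Psi(\tau)=M(\tau)-M(\tau+\Delta)$, which lies in $[0,\Delta]$ by (4). For $\tau\in I$ we have $H(\tau+\Delta)\ge\tilde H(\tau)$, so

$$\begin{aligned}\Psi(\tau)&\ge(1-H(\tau))M(\tau+1)-(1-\tilde H(\tau))M(\tau+\Delta+1)\\&=(\tilde H(\tau)-H(\tau))M(\tau+1)+(1-\tilde H(\tau))\Psi(\tau+1).\end{aligned}$$

Hence $W(\tau)\le\tilde S(\tau)\Psi(\tau)-\tilde S(\tau+1)\Psi(\tau+1)$. Summing over $I$ proves (11).

*Step 2: The first order bound.* By (11), the ages below all bands contribute at most $2\ell/n^2$ to $\sum W$. The last window starts at an age $a>96\ell\log_2n$. By (4) and (10), it contributes at most

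$$\mu\sum_{\tau\ge a}\tilde S(\tau)\tilde H(\tau)=\mu\tilde S(a)\le4\mu/n^2.$$

By (10) and (11), band $i$ contributes at most

$$4\cdot2^{-2^i/48}\,2^i\ell/n_i.\tag{12}$$

Now $n_i\ge n2^{-|i|/3}$, and

$$\sum_{i\in\mathbb Z}2^{\,i+2|i|/3-2^i/48}<\infty.\tag{13}$$

Therefore $\mu-\tilde\mu=\sum W=O(\ell/n)=O(\mu/n)$. Choose $n_0$ so that $\tilde\mu\ge\mu/2\ge L/4$ for $n\ge n_0$. By (9), $J(\sigma)\le\theta^*+\delta/\mu\le\theta^*(1+2\delta/C_f)$. So (8) gives

$$J(\tilde\sigma)/\theta^*-1=O(1/n+\delta/C_f).$$

This settles the case $d=\infty$. From now on $d$ is finite.

*Step 3: The loss from one early fetch.* Put $\beta_\tau=(\tau/b(\tau))^d$, with $\beta_\tau=0$ in the last window. We claim that $\tilde\sigma(\mathbf s)\le\tau<\sigma(\mathbf s)$ implies

$$u(\tau+1)-X_\tau(\mathbf s)\le(1-\beta_\tau)\theta^*M(\tau+1)+2\delta.\tag{14}$$

Fix $\tau$ and write $\beta=\beta_\tau$. Let $h=b(\tau)-\tau$ in a finite window, and $h=0$ in the last one. The degree condition gives $\beta X_{x+h}\le X_x$ for all $x\ge\tau$. So (2) yields

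$$\beta u(x+h)\ge\beta\theta^*+\mathbb E[(\beta u(x+h+1)-X_x)\mathbf 1\{\sigma>x\}].$$

Subtract this from (7) and use (9). The sequence $z(x)=u(x)-\beta u(x+h)$ satisfies

$$z(x)\le(1-\beta)\theta^*+\delta H(x)+(1-H(x))z(x+1)\qquad(x\ge\tau).$$

By (6),

$$u(\tau+1)-\beta u(\tau+h+1)\le(1-\beta)\theta^*M(\tau+1)+\delta.$$

In the last window $\beta=0$, and (14) follows. In a finite window $\sigma(\mathbf s)\le\tau+h$, so

$$X_\tau(\mathbf s)\ge\beta X_{\tau+h}(\mathbf s)\ge\beta u(\tau+h+1)-\delta.$$

Again (14) follows.

*Step 4: The second order bound.* When $\tilde\sigma$ errs at age $\tau$, either $\sigma$ also fetches and the loss is at most $\delta$, or (14) applies. The second case has probability $\tilde H(\tau)-H(\tau)$. Hence

$$\tilde R\le2\delta+\theta^*\sum_\tau(1-\beta_\tau)W(\tau).$$

Outside the bands, the sum is $O(\ell/n^2)$ by Step 2. In band $i$,

$$1-\beta_\tau\le d\,\frac{b(\tau)-\tau}{b(\tau)}\le\frac d{n_i}.$$

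By (12) and (13), the whole sum is $O(d\ell/n^2)$. Since $\tilde\mu\ge L/4$, Lemma 2 gives

$$J(\tilde\sigma)/\theta^*-1=\tilde R/(\theta^*\tilde\mu)=O(d/n^2+\delta/C_f).$$

Together with Step 2, this proves the lemma. ∎

## Appendix D. Proof of Lemma 5

*The system.* Let $N=4k$, $p=1$ and $q_i=1/(4N^2)$, so that $\rho\le1/(4N)$. Let $t_i=N+i$. We choose the weights so that $\theta^*=1$ and a lone request from user $i$ has threshold $t_i$.

Temporarily give user $i$ the cost $w_i\tau^d$ for $\tau<t_i$ and the cost $+\infty$ for $\tau\ge t_i$. Set $u(\tau)=1/\rho$ for $\tau>2N$, and run (2) backwards with $\theta=1$. On reaching $\tau=t_i$, define

$$w_i=u(t_i+1)/t_i^d.$$

This is well defined because $w_i$ is used only at smaller ages. The temporary costs are non-decreasing in $\tau$, so $u$ is non-increasing. In particular, $u\ge1/\rho\ge4N$.

Now take the true costs $c_i(\tau)=w_i\tau^d$. For $\tau\ge t_i$ we have $c_i(\tau)\ge u(t_i+1)\ge u(\tau+1)$. Replacing $+\infty$ by $c_i(\tau)$ therefore leaves (2) unchanged. With $C_f=u(1)$, Theorem 1 gives $\theta^*=1$.

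Let $\mathbf e_i$ be the pattern in which only user $i$ requests. It has probability at least $1/(8N^2)$. Using $c_i(t_i)=u(t_i+1)\ge4N$, $t_i\le2N$ and $1\le d\le N/4$, we obtain

$$u(t_i)-c_i(t_i-1)\ge4N(1-e^{-d/(2N)})\ge d,\tag{15}$$

$$c_i(\tau)-u(\tau+1)\ge4N((\tau/t_i)^d-1)\ge2d(\tau-t_i)\quad(\tau>t_i).\tag{16}$$

*A lower bound on $R$.* Let $\sigma$ be a $k$-threshold policy with finite cost. Note that $(1-\rho)^{2N}\ge1/2$. There are two cases.

*Case (a):* $\sigma(\mathbf 0)\le2N$. With probability at least $1/2$, a cycle sees no request and ends with a fetch. That fetch is an error of size at least $4N$, so $R\ge2N$.

*Case (b):* $\sigma(\mathbf 0)>2N$. Then $S(\tau)\ge1/2$ for $\tau\le2N+1$. Each finite value of $\sigma$ lies in $\{t_i,t_i+1\}$ for at most two users $i$. So at least $N-2k=N/2$ users have $\sigma(\mathbf e_i)\notin\{t_i,t_i+1\}$. For each of them, $\sigma$ either fetches in $(t_i-1,\mathbf e_i)$ or waits in $(t_i+1,\mathbf e_i)$. By (15) and (16), this is an error of size at least $d$.

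In both cases,

$$R\ge\frac N2\cdot\frac12\cdot\frac d{8N^2}=\frac d{32N}.$$

*An upper bound on $\mu$.* Let $\tau\ge3N$. If $\sigma(\mathbf e_i)>\tau$ for at least $N/2$ users, then (16) gives

$$r(\tau)\ge\frac N2\cdot\frac{2N}{8N^2}=\frac18.$$

Otherwise $H(\tau)\ge1/(16N)$. In either case $1\le8r(\tau)+16NH(\tau)$. Multiplying by $S(\tau)$, summing, and adding the ages below $3N$, we get $\mu\le19N+8R$.

The function $R/(19N+8R)$ is increasing in $R$. Lemma 2 therefore gives

$$J(\sigma)-1=\frac R\mu\ge\frac{d/(32N)}{20N}=\frac d{10240k^2}.$$

∎

## Appendix E. Proof of Lemma 6

*Proof of Part 1):* Put $x_i=s_i\min\{c_i(t)/C_f,1\}$. Then

$$1-\prod_i(1-x_i)\le\min\{X_t/C_f,1\}\le\sum_ix_i.$$

By independence, the left side has mean at least $1-e^{-\psi(t)/C_f}$. Hence

$$\tfrac12\min\{C_f,\psi(t)\}\le\phi_t(C_f)\le\psi(t).$$

Summing (3) over $\tau\le t$ gives $t\theta^*\le C_f+t\psi(t)$. If $\ell\ge2$, take $t=\ell/2$, for which $t\psi(t)<C_f$. This gives $\ell\le4L$. If $\ell=1$, the same bound holds because $L\ge1$.

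Suppose that $\ell<L/4$. By Lemma 1, $u(\ell+1)\ge C_f-\ell\theta^*\ge C_f/2$. Then (3) gives

$$\theta^*\ge\phi_\ell(C_f/2)\ge\tfrac12\phi_\ell(C_f)\ge C_f/(4\ell),$$

which contradicts $\ell<L/4$.

*Proof of Part 2):* The case $y=0$ is trivial, so scale to $y=1$. Replace each $c_i(\tau)$ by $a_i=\min\{c_i(\tau),1\}$, which does not change $\phi_\tau(1)$.

Let $\hat a_i$ be a random rounding of $a_i$ to an adjacent multiple of $\eta^2$, with mean $a_i$. Its variance is at most $\eta^2a_i$. Take these roundings independent of each other and of $\mathbf s$, and set $\hat X=\sum_is_i\hat a_i$.

The law of $\min\{\hat X,1\}$ is supported on $\eta^{-2}+1$ points. It is obtained by $N$ convolutions with three-point laws, capping at $1$ after each. So $\mathbb E\min\{\hat X,1\}$ can be computed exactly, without sampling, in $O(N\eta^{-2})$ operations. This is our estimate.

To bound its error, condition on $\mathbf s$, and write $x=\sum_is_ia_i$ and $\bar x=\min\{x,1\}$. Then $\hat X$ has mean $x$ and variance at most $\eta^2x$. Hence

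$$0\le\bar x-\mathbb E\min\{\hat X,1\}=\tfrac12\big(\mathbb E|\hat X-1|-|x-1|\big)\le\tfrac12\Big(\sqrt{(x-1)^2+\eta^2x}-|x-1|\Big).$$

Since $x=\bar x|x-1|+\bar x^2$, the square root is at most $|x-1|+\eta\bar x$. The conditional error is thus at most $\eta\bar x/2$. Averaging over $\mathbf s$ completes the proof. ∎

## Appendix F. Proof of Theorem 4

By Lemma 6, the initial interval in Step 4 contains $\theta^*$ and lies in $[\theta^*/16,16\theta^*]$. Call its points *trial values*.

By Part 2 of Lemma 2, $0\le u_\theta(\tau)\le6^6C_f$ for $\theta\le64\theta^*$. Convexity and monotonicity in $\theta$ then give

$$|u_\theta(\tau)-u_{\theta'}(\tau)|=O(L|\theta-\theta'|)\qquad(0\le\theta,\theta'\le48\theta^*).\tag{17}$$

By Part 3 of Lemma 2, the mean cycle length $\mu_\theta$ of $\sigma_\theta$ is $O(\ell)$ for every trial value. Fix $\kappa_1$ so that $2\mu_\theta\le\kappa_1\ell$ always holds. We first bound the error of a sweep.

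**Lemma 7.** *For every trial value $\theta$ and every $\tau\le\Lambda$, $\ |v_\theta(\tau)-u_\theta(\tau)|=O(\eta C_f)$.*

*Proof:* Write $v=v_\theta$. It is nonnegative and non-increasing, with decrements at most $\theta$.

For the lower bound, let $t_j\le\tau<t_{j+1}$ with $j<m$. Then $\varphi_j\le\phi_{t_j}(v(t_{j+1}))\le\phi_\tau(v(\tau+1))$, so

$$v(\tau)\ge\theta+\mathbb E(v(\tau+1)-X_\tau)^+.$$

Compare this with (7) for the policy $\sigma_\theta$. The sequence $z=u_\theta-v$ satisfies $z(\tau)\le(1-H(\tau))z(\tau+1)$ for $\tau<t_m$. For $\tau\le\Lambda$, (5) and the choice of $m$ give

$$z(\tau)\le2\eta\,u_\theta(t_m)=O(\eta C_f).$$

For the upper bound, put

$$\xi=(\Delta-1)\theta\le4\eta C_f,\qquad\theta'=(1+4\eta)\theta\le48\theta^*,\qquad w(\tau)=v(\tau+\Delta-1)-\xi.$$

We show that $w\le u_{\theta'}$ by backward induction. This holds for large $\tau$, where $w\le0$. Suppose it holds at $\tau+1$. If $w(\tau)=w(\tau+1)$, it holds at $\tau$ because $u_{\theta'}$ is non-increasing.

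Otherwise $t_j\le\tau+\Delta-1<t_{j+1}$ for some $j<m$ with $\varphi_j<\theta$, and

$$w(\tau)=w(\tau+1)+\theta-\varphi_j.$$

Write $\Phi=\phi_{t_j}(v(t_{j+1}))$. We have $(1-\eta)\Phi-\eta\theta\le\varphi_j<\theta$ and $\eta\le1/2$. So $\Phi\le3\theta$, and hence $\Phi\le\varphi_j+4\eta\theta$. Moreover, $\tau\le t_j$ and $w(\tau+1)\le v(t_{j+1})$, which give $\phi_\tau(w(\tau+1))\le\Phi$. Therefore

$$w(\tau)\le\theta'+w(\tau+1)-\phi_\tau(w(\tau+1))=\theta'+\mathbb E(w(\tau+1)-X_\tau)^+\le u_{\theta'}(\tau).$$

This completes the induction. Finally, $v(\tau)\le w(\tau)+2\xi\le u_\theta(\tau)+O(\eta C_f)$ by (17). ∎

*Accuracy of the bisection.* By Lemma 7, throughout Step 5,

$$u_{\theta_-}(1)\le(1+O(\eta))C_f,\qquad u_{\theta_+}(1)\ge(1-O(\eta))C_f.$$

Since $u_\theta(1)/\theta$ is non-decreasing, $\theta_-\le(1+O(\eta))\theta^*$ and $\theta_+\ge(1-O(\eta))\theta^*$. At termination $0\le\theta_+-\theta_-\le16\eta\theta^*$, so $|\theta_+-\theta^*|=O(\eta\theta^*)$. By Lemma 7 and (17), we can fix an absolute constant $\kappa_2$ such that

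$$|v_{\theta_+}(\tau)-u(\tau)|\le\kappa_2\eta C_f\qquad(\tau\le\Lambda).$$

*Cost of the output policy.* Put $\delta=2\kappa_2\eta C_f$ and

$$\hat u(\tau)=\begin{cases}\max\{v_{\theta_+}(\tau)-\delta/2,\ C_f/(4\ell)\},&\tau\le\Lambda,\\ \min\{\hat u(\Lambda),u(\tau)\},&\tau>\Lambda.\end{cases}$$

This sequence is positive and non-increasing. Since $u\ge\theta^*\ge C_f/(4\ell)$, it satisfies $u-\delta\le\hat u\le u$.

Let $\sigma$ be the corresponding policy of Lemma 4. For the last age $b$ of a finite window, $\sigma(\mathbf s)\le b$ holds exactly when $X_b(\mathbf s)\ge\lambda_b$. Also, $\sigma(\mathbf s)$ is finite exactly when $\mathbf s\ne\mathbf 0$. So the output of Algorithm 1 is the rounding $\tilde\sigma$, which has $O(n)$ distinct thresholds.

For $\kappa_3$ large enough, $n\ge n_0$ and $\delta\le C_f/2$. Lemma 4 then bounds the relative loss by $O(\epsilon/\kappa_3)$. Fix $\kappa_3$ so that this is at most $\epsilon$.

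*Number of operations.* Finding $\ell$ takes $O(N\log(2L))$ operations. Since $\Lambda=O(\ell\log n)$ and $\Delta\ge\eta\ell$, a sweep has $m=O(\epsilon^{-1}\log(1/\epsilon))$ steps. Each step takes $O(N\epsilon^{-2})$ operations by Lemma 6, and there are $O(\log(1/\epsilon))$ sweeps. Building the windows and the values $\lambda_b$ takes $O(n)$ operations. Adding these gives the stated bound. ∎
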